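# A Short Proof of Near-Optimality in Incentive Design for Temporal Logic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays an agent, modeled as a Markov decision process (MDP), to reach a target with maximum probability. Savas, Gupta, Ornik, Ratliff and Topcu showed that the margin needed to break the agent's ties can be chosen to have an arbitrarily small effect on the minimum cost of control. We give a short proof of this theorem that quotes no result on MDPs. It rests on one linear program and one telescoping sum, and it also shows that the minima are attained by stationary deterministic policies. The same program computes such a policy in polynomial time.

## I. Introduction

Suppose that an agent pursues rewards of its own, and that a principal can change its behavior only by paying it. To obtain an action, the principal compensates the agent for the value it gives up and adds a margin $\epsilon>0$ to make the preference strict. The main theorem of Savas et al. [1, Theorem 1] states that, among policies that reach the target with maximum probability, a small enough margin raises the minimum expected cost by as little as one wishes.

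The margin is paid at every stage, so the difficulty is to find a cheapest policy with finite expected duration. This is not automatic, because the agent may circle at no cost and may also fall into states from which the target is unreachable. In [1], this step is Lemma 1, whose proof is sketched by appeal to a modified theorem on stochastic shortest path (SSP) problems. A deterministic policy is then obtained from three linear programs (LPs) and a separate argument.

This paper makes three contributions. First, we prove the theorem and the lemma behind it from first principles, with no added assumption. The entire proof is in Section IV-B. Second, we relate the theorem to the payments actually made. Third, we show that the single LP in the proof is already a polynomial-time algorithm.

**Related work.** Minimizing cost subject to maximum goal probability is the criterion studied in [2]. The shortest complete route to the theorem that we know in the literature has three steps:

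1. Solve the maximum reachability problem [3, Chapter 10].
2. Delete the actions that lose probability, and identify the feasible policies with the terminating policies of what remains.
3. Invoke an existence theorem for SSP problems with zero-cost cycles. Such theorems are derived from the theory in [4] by collapsing end components [5] or by perturbation [6], or are proved by polyhedral methods [7].

Our proof does not pass through these steps, but its ingredients are known. Forcing termination by a small cost per stage is the device of Bertsekas and Yu [6]. The closest statement is [8, Proposition 3], in which the perturbed values converge to the optimum over policies of finite expected duration. It has no probability constraint and does not assert attainment. Replacing the probability constraint by a large penalty, with an option to give up, comes from Kolobov, Mausam and Weld [9], whose model excludes zero-cost cycles. Our constraint $y\ge0$ is that option. The LP and the telescoping sum are of textbook type [10], and the use of finiteness to fix one policy for all large parameter values follows Blackwell [11].

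Our contribution is to combine these ideas in one inequality against *truncated* policies, so that the long-run behavior of competing policies never has to be analyzed.

## II. Preliminaries

**Definition 1:** An *MDP* $\mathcal M=(S,s_0,\mathcal A,\mathcal P,\mathcal R)$ has a finite state set $S$, an initial state $s_0$, finite nonempty action sets $\mathcal A(s)$, transition probabilities $\mathcal P_{s,a,s'}$, and real rewards $\mathcal R(s,a)$.

**Definition 2:** A *policy* $\pi$ selects an action $A_t\in\mathcal A(X_t)$ in the state $X_t$ at each stage $t=1,2,\ldots$, possibly at random and using the whole history. A *stationary deterministic* policy is a map $d$ with $A_t=d(X_t)$.

We write $\mathbb E^\pi_s$ and $\Pr^\pi_s$ when $X_1=s$, and omit $s$ when it is the initial state. For a function $y$ on states, let $(\mathcal Py)(s,a):=\sum_{s'}\mathcal P_{s,a,s'}\,y(s')$. Every policy satisfies

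$$\mathbb E^\pi_s[y(X_{t+1})]=\mathbb E^\pi_s[(\mathcal Py)(X_t,A_t)].\tag{1}$$

## III. Problem Statement

We use the model of [1]. Time is divided into blocks of $N$ stages, and the principal knows $\mathcal M$ and $N$. Each block proceeds as follows.

1. The principal announces incentives $\gamma_1,\ldots,\gamma_N:S\times\mathcal A\to[0,\infty)$, which may depend on the history so far.
2. The agent chooses a policy that maximizes the expected sum of $\mathcal R+\gamma_n$ over the block.
3. The agent is paid $\gamma_n(s,a)$ if it takes $a$ in $s$ at the $n$-th stage of the block.

A rule for making the announcements is an *incentive design*.

As in [1, Theorem 1], the objective is to eventually reach a set $B\subseteq S$. Let $S_0$ be the set of states from which $B$ is unreachable, and let $S_r:=S\setminus(B\cup S_0)$. We take $s_0\in S_r$, since otherwise nothing needs to be paid.

A design is *feasible* if every optimal response of the agent reaches $B$ with maximum probability. Its *cost* is the supremum of the expected total payment over these responses. A feasible design is *$\overline\epsilon$-optimal* if its cost is within $\overline\epsilon$ of the infimum over feasible designs.

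## IV. Near-Optimal Incentive Sequences

### A. The cost of control

The constructions of this subsection are those of [1]. The agent's values without incentives are

$$\overline V_{N+1}:=0,\qquad \overline Q_n:=\mathcal R+\mathcal P\overline V_{n+1},\qquad \overline V_n(s):=\max_{a\in\mathcal A(s)}\overline Q_n(s,a).$$

**Definition 3:** The *modified expanded MDP* $\overline{\mathcal M}'$ has states $\overline S:=S\times\{1,\ldots,N\}$, initial state $\overline s_0:=(s_0,1)$, and actions $\mathcal A(s)$ at $(s,n)$. The sets $\overline B,\overline S_0,\overline S_r$ are determined by the first coordinate. From $\overline S_r$, the first coordinate moves according to $\mathcal P$ and the second advances cyclically. The states in $\overline B\cup\overline S_0$ are absorbing. We denote the transition function by $\overline{\mathcal P}$.

For $\epsilon\ge0$, the *cost of control* is

$$\phi^\epsilon((s,n),a):=\begin{cases}\overline V_n(s)-\overline Q_n(s,a)+\epsilon&\text{if }s\in S_r,\\0&\text{otherwise.}\end{cases}$$

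It is nonnegative, and its maximum $C_\epsilon$ equals $C_0+\epsilon$. For a policy $\pi$ on $\overline{\mathcal M}'$ and an integer $T\ge1$, put

$$p_T(\pi):=\Pr\nolimits^\pi(X_{T+1}\in\overline B),\qquad f_{\epsilon,T}(\pi):=\mathbb E^\pi\Big[\sum_{t=1}^T\phi^\epsilon(X_t,A_t)\Big].$$

As $T\to\infty$, these increase to the reachability probability $p(\pi)$ and the total cost $f_\epsilon(\pi)\in[0,\infty]$. The *expected duration* is $\tau(\pi):=\sum_{t\ge1}\Pr^\pi(X_t\in\overline S_r)\ge1$. For $\epsilon>0$,

$$f_\epsilon(\pi)=f_0(\pi)+\epsilon\,\tau(\pi).\tag{2}$$

Let $\Xi$ be the set of policies that maximize $p$. Let $D$ be the finite set of stationary deterministic policies with $\tau<\infty$. On $D$ we have $f_\epsilon\le C_\epsilon\tau<\infty$. We do not assume that $\Xi$ or $D$ is nonempty.

### B. The main theorem

Let $m:=|S_r|$, and let $q$ be the least positive transition probability. A shortest path from a state of $S_r$ to $B$ has at most $m$ transitions. Playing its actions shows that, for every $s\in\overline S_r$, some policy satisfies

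$$\Pr\nolimits^\pi_s(X_{m+1}\in\overline B)\ge q^m.\tag{3}$$

For a prize $K>0$, consider the following LP in the variables $y(s)$, $s\in\overline S$:

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{s}y(s)\\ \text{subject to}\quad&y(s)+\phi^\epsilon(s,a)\ge(\overline{\mathcal P}y)(s,a)\quad\text{for all }s\in\overline S,\ a\in\mathcal A(s),\\ &y=K\text{ on }\overline B,\qquad y=0\text{ on }\overline S_0,\qquad 0\le y\le K\text{ on }\overline S_r.\end{aligned}\tag{4}$$

Its feasible set is compact and contains the point with $y=K$ on $\overline S_r$, so it has an optimal solution $y$. Call an action $a$ *tight* at $s$ if the constraint for $(s,a)$ holds with equality at this solution.

**Lemma 1:** Let $\epsilon>0$ and $K>mC_\epsilon/q^m$. Then every state has a tight action. Any stationary deterministic policy $d$ that uses only tight actions belongs to $D$ and satisfies

$$Kp_T(\pi)-f_{\epsilon,T}(\pi)\le Kp(d)-f_\epsilon(d)\qquad\text{for all }\pi\text{ and }T.\tag{5}$$

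**Proof:** Evaluate the constraint at $(X_t,A_t)$, take expectations using (1), and sum over $t\le T$. For every $s$ and $\pi$, this gives

$$y(s)\ge\mathbb E^\pi_s\Big[y(X_{T+1})-\sum_{t=1}^T\phi^\epsilon(X_t,A_t)\Big],\tag{6}$$

with equality if $\pi$ uses only tight actions.

For $s\in\overline S_r$, (3) and (6) give $y(s)\ge q^mK-mC_\epsilon>0$. If no action were tight at $s$, we could lower $y(s)$ slightly and remain feasible, since this only relaxes the constraints of other states. That would contradict optimality. Outside $\overline S_r$, every action is tight.

For $d$, equality in (6) reads

$$y(\overline s_0)+f_{\epsilon,T}(d)=\mathbb E^d[y(X_{T+1})]\le K.\tag{7}$$

Hence $\epsilon\tau(d)\le f_\epsilon(d)\le K$, so $d\in D$. The terms $\Pr^d(X_{T+1}\in\overline S_r)$ of the series $\tau(d)$ therefore tend to zero, and (7) yields $y(\overline s_0)=Kp(d)-f_\epsilon(d)$ in the limit. Finally, (6) and $y\ge0$ give $y(\overline s_0)\ge Kp_T(\pi)-f_{\epsilon,T}(\pi)$. $\Box$

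**Theorem 1:** For every $\epsilon\ge0$, some $d_\epsilon\in D\cap\Xi$ minimizes $f_\epsilon$ over $\Xi$. Moreover, for every $\overline\epsilon>0$ there is an $\epsilon>0$ with

$$\min_{\pi\in\Xi}f_\epsilon(\pi)\le\min_{\pi\in\Xi}f_0(\pi)+\overline\epsilon.$$

**Proof:** By Lemma 1, $D$ is nonempty, and for $\epsilon>0$ and $K>mC_\epsilon/q^m$,

$$Kp_T(\pi)-f_{\epsilon,T}(\pi)\le\max_{d\in D}\,[Kp(d)-f_\epsilon(d)]\qquad\text{for all }\pi\text{ and }T.\tag{8}$$

This extends to $\epsilon=0$. Indeed, the strict condition on $K$ persists for small $\epsilon>0$, and both sides are continuous in $\epsilon$ because $T$ and $D$ are finite.

Fix $\epsilon\ge0$. Among the policies in $D$ with the largest $p$, let $d_\epsilon$ have the smallest $f_\epsilon$. Since $D$ is finite, $d_\epsilon$ attains the maximum in (8) for all large $K$. For these $K$,

$$K\,[\,p_T(\pi)-p(d_\epsilon)\,]\le f_{\epsilon,T}(\pi)-f_\epsilon(d_\epsilon)\qquad\text{for all }\pi\text{ and }T.\tag{9}$$

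Letting $K\to\infty$ gives $p_T(\pi)\le p(d_\epsilon)$ for all $\pi$ and $T$, so $d_\epsilon\in\Xi$. Now fix $K$ and $\pi\in\Xi$, and let $T\to\infty$. The left side of (9) tends to zero, so $f_\epsilon(d_\epsilon)\le f_\epsilon(\pi)$.

Finally, take $\epsilon:=\overline\epsilon/\tau(d_0)$. By (2), $f_\epsilon(d_\epsilon)\le f_\epsilon(d_0)=f_0(d_0)+\overline\epsilon$. $\Box$

The policies in [1] are Markov. Because $d_\epsilon$ is Markov, restricting to that class changes neither the maximum probability nor the minima. Thus the second assertion is [1, Theorem 1], and the first, at $\epsilon=0$, contains [1, Lemma 1].

The proof uses only (2), (3), nonnegative costs, and cost-free absorption in $\overline B\cup\overline S_0$. It therefore also covers the product MDP used in [1, Section VI] for general co-safe temporal logic formulae, with $m$ taken to be the number of product states.

### C. From policies to payments

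Let $\epsilon>0$ and $d\in D\cap\Xi$. The actions of $d$ at absorbing states do not affect $p$, $f_\epsilon$ or $\tau$, so let $d(s,n)$ maximize $\overline Q_n(s,\cdot)$ for $s\notin S_r$. The design of [1] offers

$$\gamma_n(s,a):=\begin{cases}\overline V_n(s)-\overline Q_n(s,a)+\epsilon&\text{if }a=d(s,n),\\0&\text{otherwise}\end{cases}\tag{10}$$

in each block that starts before the agent has left $S_r$, and nothing afterwards. Part (a) below extends an observation made in [12] for $N=1$. The induction in part (b) is from [1].

**Proposition 1:**

(a) Every feasible design costs at least $\min_\Xi f_0$.

(b) Suppose that $N=1$, or that no transition of $\mathcal M$ leads from $B$ to $S_r$. Then the design (10) is feasible and costs at most $f_\epsilon(d)+(N-1)\epsilon$.

**Proof:** (a) Fix an optimal response. Condition on the history up to the start of a block, and number the stages of that block $1,\ldots,N$. By (1),

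$$\mathbb E\sum_{n=1}^N\big[\overline V_n(X_n)-\overline Q_n(X_n,A_n)\big]=\overline V_1(X_1)-\mathbb E\sum_{n=1}^N\mathcal R(X_n,A_n)\le\mathbb E\sum_{n=1}^N\gamma_n(X_n,A_n).$$

The inequality holds because the agent can secure at least $\overline V_1(X_1)$ by ignoring the incentives. Sum over all blocks, and discard the nonnegative terms on the left from the first exit from $S_r$ onward. The expected payment is then at least $f_0(\pi)$, where $\pi$ is the agent's behavior up to that exit, viewed as a policy on $\overline{\mathcal M}'$. The exit decides whether $B$ is reached, so feasibility gives $\pi\in\Xi$.

(b) Suppose that the agent's value at stage $n+1$ is $\overline V_{n+1}+(N-n)\epsilon$, as it is for $n=N$. At stage $n$, the action $d(s,n)$ is then worth $\overline V_n(s)+(N-n+1)\epsilon$, and every other action is worth at least $\epsilon$ less. By backward induction, the agent follows $d$, so the design is feasible.

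The payments before the exit from $S_r$ have expectation $f_\epsilon(d)$. At most $N-1$ paid stages remain. By the hypothesis they are spent outside $S_r$, where each costs $\epsilon$. $\Box$

Under the hypothesis of (b), the design built from $d_\epsilon$ costs at most $\min_\Xi f_0+\epsilon(\tau(d_0)+N-1)$. It is therefore $\overline\epsilon$-optimal for small $\epsilon$. The hypothesis holds for absorbing targets and plays no role in Theorem 1. It is not stated in [1], but the conclusion about payments can fail without it.

**Example 1:** Let $N=3$ and $B=\{b,g\}$, with the following transitions. Unspecified rewards are zero.

- At $s_0$, action $a_1$ leads to $b$ or $u$ with equal probability, and $a_2$ leads to $g$ with reward $1/4$.
- Both $b$ and $u$ lead to $w$.
- At $w$, action $a_1$ leads to $g$, and $a_2$ leads to $z$ with reward $1$.
- The states $g$ and $z$ are absorbing.

Taking $a_1$ at both $s_0$ and $w$ gives $f_\epsilon=1/2+2\epsilon$, while taking $a_2$ at $s_0$ gives $3/4+\epsilon$. For small $\epsilon$, the first policy is the minimizer. However, (10) then pays $1+\epsilon$ at $w$ on both branches, including the one that has already visited $b$. Offering $3/4+\epsilon$ for $a_2$ at $s_0$ is feasible and cheaper by at least $1/4$. $\triangleleft$

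## V. Computation by a Single Linear Program

Assume that the data and $\overline\epsilon$ are rational. Let $\Delta$ be the least common denominator of the transition probabilities, and put $\ell:=|\overline S_r|$ and $H:=\ell!\,\Delta^\ell$. We use the fact that an optimal solution of a feasible, bounded, rational LP can be computed exactly in time polynomial in its bit length [13].

**Proposition 2:** Solve (4) with $\epsilon:=\overline\epsilon/(H+N)$ and $K:=2H^3C_\epsilon$, and let $d$ choose any tight action in each state. Then $d$ belongs to $D\cap\Xi$, minimizes $f_\epsilon$ over $\Xi$, and satisfies

$$f_\epsilon(d)+(N-1)\epsilon\le\min_\Xi f_0+\overline\epsilon.$$

The running time is polynomial in $N$ and the bit lengths of $\mathcal M$ and $\overline\epsilon$.

**Proof:** For $d'\in D$, let $P$ be its transition matrix restricted to the states of $\overline S_r$ that it visits with positive probability. The expected duration from each of these states is finite, so $\sum_{t\ge0}P^t=(I-P)^{-1}$. Hence $\tau(d')$ and $p(d')$ are the $\overline s_0$-entries of the unique solutions of $(I-P)x=\mathbf 1$ and $(I-P)x=r$, where $r$ lists the one-step probabilities of entering $\overline B$.

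After multiplication by $\Delta$, both systems have integer entries in $[-\Delta,\Delta]$. By Cramer's rule, $\tau(d')$ and $p(d')$ are ratios of integers of absolute value at most $H$. Consequently, on $D$ we have $\tau\le H$ and $f_\epsilon\le HC_\epsilon$, and distinct values of $p$ differ by at least $H^{-2}$.

Since $m/q^m\le m\Delta^m\le H$, Lemma 1 applies and $d\in D$. Taking $\pi=d_\epsilon$ and $T\to\infty$ in (5) gives

$$0\le K\,[\,p(d_\epsilon)-p(d)\,]\le f_\epsilon(d_\epsilon)-f_\epsilon(d)\le HC_\epsilon<KH^{-2}.$$

Thus $p(d)=p(d_\epsilon)$ and $f_\epsilon(d)\le f_\epsilon(d_\epsilon)$, so $d$ is a minimizer. By (2), $f_\epsilon(d)\le f_0(d_0)+\epsilon H$, which gives the stated bound.

The values of $\phi^0$ are at most $2N\max|\mathcal R|$, and their denominators divide $\Delta^N$ times a common denominator of the rewards. The bit length of $H$ is also polynomial. Hence (4) has polynomial bit length. $\Box$

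## VI. Conclusions and Future Directions

We derived the main theorem of [1] from the constraints of one LP. The margin $\epsilon$ forces the tight policies to terminate, the prize $K$ forces them to maximize the reachability probability, and the bound $y\ge0$ lets us compare them with any policy after finitely many stages.

The prize in Proposition 2 has polynomial bit length but is numerically large, so a sharper choice would be useful for floating-point solvers. We also leave open the complexity of minimizing the actual payment when, as in Example 1, the agent can leave the target within a block.

## References

[1] Y. Savas, V. Gupta, M. Ornik, L. J. Ratliff, and U. Topcu, "Incentive design for temporal logic objectives," arXiv:1903.07752, 2019.

[2] F. Trevizan, F. Teichteil-Königsbuch, and S. Thiébaux, "Efficient solutions for stochastic shortest path problems with dead ends," in *Proc. UAI*, 2017.

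[3] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[4] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Math. Oper. Res.*, vol. 16, no. 3, pp. 580–595, 1991.

[5] L. de Alfaro, "Computing minimum and maximum reachability times in probabilistic systems," in *Proc. CONCUR*, 1999.

[6] D. P. Bertsekas and H. Yu, "Stochastic shortest path problems under weak conditions," MIT Report LIDS-2909, 2013, revised 2016.

[7] M. Guillot and G. Stauffer, "The stochastic shortest path problem: A polyhedral combinatorics perspective," arXiv:1702.03186, 2017.

[8] D. P. Bertsekas, "Proper policies in infinite-state stochastic shortest path problems," arXiv:1711.10129, 2017.

[9] A. Kolobov, Mausam, and D. S. Weld, "A theory of goal-oriented MDPs with dead ends," in *Proc. UAI*, 2012.

[10] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

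[11] D. Blackwell, "Discrete dynamic programming," *Ann. Math. Statist.*, vol. 33, pp. 719–726, 1962.

[12] Y. Savas, V. Gupta, and U. Topcu, "On the complexity of sequential incentive design," arXiv:2007.08548, 2020.

[13] L. G. Khachiyan, "A polynomial algorithm in linear programming," *Soviet Math. Dokl.*, vol. 20, pp. 191–194, 1979.
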